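\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\N{\mathbb{N}}
\def\Sph{\mathbb{S}}
\def\E{\mathcal{E}}
\def\x{\mathbf{x}}
\def\u{\mathbf{u}}
\def\z{\mathbf{z}}
\def\b{\mathbf{b}}
\def\eps{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Res}{Res}

\begin{document}
\title[Level sets beyond homogeneity]{Level sets and non Gaussian integrals beyond homogeneity: an expansion and a converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By a theorem of Lasserre, if $g$ and $h$ are positively homogeneous, then the integral of $h$ on $\{\x:g(\x)\leq y\}$ is an explicit power of $y$ times the non Gaussian integral $\int h\exp(-g)$. We extend this identity to sums of positively homogeneous functions, for which it becomes a convergent series, and we prove a converse. Let $g$ be a polynomial whose leading form is positive definite and nonsingular. Then the identity holds with the single weight $h=1$ if and only if $g$ is a translate of a form. An explicit finite number of coefficients of the series decide whether this is the case, and the defect in the identity is comparable to the distance from $g$ to the translates of its leading form. Nonsingularity can be dropped in the plane and for convex polynomials, but not in general: in every dimension $n\geq6$ we construct polynomials that satisfy the volume identity exactly and are not homogeneous in any system of coordinates.
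\end{abstract}

\maketitle

\section{Introduction}

Integrals on the sublevel sets of a positively homogeneous function (PHF) can be traded for integrals on the whole space. Write
\[I_{g,h}(y):=\int_{\{\x\,:\,g(\x)\leq y\}}h(\x)\,d\x,\qquad V_g(y):=I_{g,1}(y).\]
Let $g,h$ be PHFs on $\R^n$ of degrees $d>0$ and $p$, with $\{\x:g(\x)\leq1\}$ bounded and $\int|h|\exp(-g)\,d\x<\infty$. The main theorem of Lasserre \cite[Theorem 2.2]{lasserre} states that
\begin{equation}\label{weighted}
I_{g,h}(y)=\frac{y^{(n+p)/d}}{\Gamma(1+(n+p)/d)}\int_{\R^n}h\exp(-g)\,d\x,\qquad y\geq0,
\end{equation}
and in particular that
\begin{equation}\label{power}
V_g(y)=\frac{y^{n/d}}{\Gamma(1+n/d)}\int_{\R^n}\exp(-g)\,d\x,\qquad y\geq0.
\end{equation}
For forms, (\ref{power}) is due to Morozov and Shakirov \cite{morozov}. This paper is about what these identities become when $g$ is not homogeneous, and about whether they force $g$ to be homogeneous.

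The explicit extensions that we know of all keep a scaling symmetry. Anisotropic dilations are covered by the polar coordinates of Bui and Randles \cite{bui}; see Ievlev \cite{ievlev} for a version on cones, and Henrion and Lasserre \cite{henrion} for volume algorithms in the quasi-homogeneous case. L\^e and Nguyen-Dang \cite{le} obtain analogues for intrinsic volumes. For general $g$, Lasserre \cite{duality} shows under mild assumptions that $I_{g,h}(y)=\int h\exp(-\lambda_yg)\,d\x$ for some $\lambda_y>0$, but $\lambda_y$ is identified there only in the homogeneous case. We know of no earlier converse to (\ref{power}).

\subsection*{Contribution}

(a) {\bf An expansion.} If $g$ is a PHF plus finitely many PHFs of lower degree, then for $y$ above an explicit threshold, $I_{g,h}(y)$ is the sum of a geometrically convergent series of non Gaussian integrals (Theorem \ref{th-series}). Without lower order terms the series is (\ref{weighted}). The result applies to every polynomial with a positive definite leading form.

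(b) {\bf A converse.} Our main result is Theorem \ref{th-main}. For a polynomial $g$ whose leading form $g_d$ is positive definite and nonsingular,
\[\text{(\ref{power}) holds}\quad\Longleftrightarrow\quad g(\x)=g_d(\x-\b)\ \text{ for some }\b\in\R^n.\]
It is enough that an explicit finite list of coefficients of the series vanish. If $d$ does not divide $n$, it is enough that $V_g(y)$ agree with a multiple of $y^{n/d}$ to an explicit order as $y\to\infty$.

(c) {\bf Singular leading forms.} The converse holds for every positive definite leading form if $n\leq2$, or if $g$ is convex, or if (\ref{weighted}) is also assumed for $h=\|\x\|^2$ (Theorem \ref{th-singular}).

(d) {\bf Non homogeneous solutions.} The converse fails for some singular leading forms in every dimension $n\geq6$ (Theorem \ref{th-exotic}). For instance
\begin{equation}\label{sextic}
g(\x)=\|\x\|^6-2x_1^3+6x_1(x_2^2+\cdots+x_6^2)+1,\qquad\x\in\R^6,
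\end{equation}
satisfies (\ref{power}), although its zero set consists of a point and a $4$-sphere. We do not know whether such examples exist for $n=3,4,5$.

(e) {\bf Stability.} The defect in the power law and the distance from $g$ to the translates of $g_d$ are comparable (Corollary \ref{co-stable}).

\medskip
Part (a) is an application of Lagrange inversion. The series used for the root of an equation goes back to Mellin, and inversion along rays is a known device in Laplace asymptotics \cite{kirwin}. The proof of (b) treats the volume as a period, as in \cite{lairez} and in the work on Newton's lemma on ovals \cite{vassiliev,shan}, where monodromy is used to prove rigidity. Our argument adds variables until a derivative of $V_g$ is a period of a Hodge piece of rank one, and then uses theorems of Griffiths and Deligne. The irreducibility step imitates the familiar argument for the transcendental part of the cohomology of a K3 surface, and the finite bound is a zero estimate in the style of Shidlovskii \cite{shidlovskii}.

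\section{Sublevel sets and series of non Gaussian integrals}

\subsection{Notation and definitions}

A PHF of degree $d\in\R$ is a Borel function $f:\R^n\setminus\{0\}\to\R$ with $f(r\x)=r^df(\x)$ for all $r>0$. We write $\Sph$ for the Euclidean unit sphere, $d\u$ for its surface measure, and $y_+:=\max(y,0)$. For $\alpha\in\N^m$ we use the usual notation $|\alpha|$, $\alpha!$ and $c^\alpha$. The function $1/\Gamma$ is entire and vanishes exactly at $0,-1,-2,\ldots$

For an even integer $d\geq2$, let $\E_{n,d}$ be the set of real polynomials
\[g=g_d+g_{d-1}+\cdots+g_0,\qquad g_i\text{ a form of degree }i,\]
such that $g_d>0$ on $\R^n\setminus\{0\}$. The form $g_d$ is \emph{nonsingular} if $\nabla g_d$ has no zero in $\C^n\setminus\{0\}$. This holds for $x_1^d+\cdots+x_n^d$, and for an open dense set of positive definite forms.

We need the following instance of Lagrange's theorem.

\begin{lemma}\label{le-lagrange}
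Let $\sigma>0$, $\theta\in[0,1)^m$ and $c\in\R^m$ with $\sum_i|c_i|\leq\gamma<1/3$. Then $\{t>0:t+\sum_ic_it^{\theta_i}\leq1\}$ is an interval $(0,t_*]$, and
\begin{equation}\label{lagrange}
\frac{t_*^\sigma}{\sigma}=\sum_{\alpha\in\N^m}\frac{(-c)^\alpha}{\alpha!}\,
\frac{\Gamma(\sigma+\alpha\cdot\theta)}{\Gamma(1+\sigma+\alpha\cdot\theta-|\alpha|)}.
\end{equation}
The absolute values of the terms with $|\alpha|=l$ add up to at most $C_\sigma(3\gamma)^l$.
\end{lemma}

\begin{proof}
Let $\psi(t):=\sum_ic_it^{\theta_i}$. We have $t+\psi(t)<1$ for $0<t\leq1/2$, and $t+\psi(t)\geq(1-\gamma)t>1$ for $t\geq3/2$. On the circle $|t-1|=1/2$ we have $|\psi|\leq3\gamma/2<|t-1|$. By Rouch\'e's theorem, $t+\psi(t)=1$ has exactly one root $t_*$ inside this circle. It is real because of the sign change, which proves the first claim. By Lagrange's theorem \cite[\S7.32]{ww},
\[\frac{t_*^\sigma}{\sigma}=\frac1\sigma+\sum_{l\geq1}\frac{(-1)^l}{l!}\,\frac{d^{l-1}}{dt^{l-1}}\Big[t^{\sigma-1}\psi(t)^l\Big]_{t=1},\]
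and expanding $\psi^l$ gives (\ref{lagrange}). For $|\alpha|=l\geq1$, Cauchy's estimate on the same circle bounds the derivative of order $l-1$ of $t^{\sigma-1+\alpha\cdot\theta}$ at $1$ by $C_\sigma\,l!\,3^l$. Finally, $\sum_{|\alpha|=l}|c^\alpha|/\alpha!\leq\gamma^l/l!$.
\end{proof}

\subsection{Integration on sublevel sets of sums of PHFs}

\begin{thm}\label{th-series}
Let $f>0$ be a PHF of degree $d>0$, and let $h$ be a PHF of degree $p>-n$ with $\int|h|\exp(-f)\,d\x<\infty$. Let $g=f+f_1+\cdots+f_m$, where $f_i$ is a PHF of degree $d_i\in[0,d)$ and $|f_i|\leq b_if^{d_i/d}$. If $y>0$ and $\gamma:=\sum_ib_iy^{d_i/d-1}<1/3$, then
\begin{equation}\label{series}
I_{g,h}(y)=\sum_{\alpha\in\N^m}\frac{(-1)^{|\alpha|}}{\alpha!}\,\frac{y^{\kappa(\alpha)}}{\Gamma(1+\kappa(\alpha))}\int_{\R^n}h\,f_1^{\alpha_1}\cdots f_m^{\alpha_m}\exp(-f)\,d\x,
\end{equation}
where $\kappa(\alpha):=\big(n+p-\sum_i\alpha_i(d-d_i)\big)/d$. The series converges absolutely, and the terms with $|\alpha|=l$ contribute $O((3\gamma)^l)$.
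\end{thm}

\begin{proof}
Put $\sigma:=(n+p)/d$ and $\theta_i:=d_i/d$, so that $\kappa(\alpha)=\sigma+\alpha\cdot\theta-|\alpha|$. On the ray $\x=r\u$, $\u\in\Sph$, use the variable $t=r^df(\u)/y$. Then
\[\frac{g(r\u)}{y}=t+\sum_ic_i(\u)t^{\theta_i},\qquad c_i(\u):=y^{\theta_i-1}f_i(\u)f(\u)^{-\theta_i},\]
and $\sum_i|c_i(\u)|\leq\gamma$. By Lemma \ref{le-lagrange},
\begin{equation}\label{polar1}
I_{g,h}(y)=\frac{y^\sigma}{d}\int_\Sph h(\u)f(\u)^{-\sigma}\,\frac{t_*(\u)^\sigma}{\sigma}\,d\u.
\end{equation}
Polar coordinates also give
\begin{equation}\label{polar2}
\int_{\R^n}h\prod_if_i^{\alpha_i}\exp(-f)\,d\x=\frac{\Gamma(\sigma+\alpha\cdot\theta)}{d}\int_\Sph h\,f^{-\sigma-\alpha\cdot\theta}\prod_if_i^{\alpha_i}\,d\u.
\end{equation}
The same computation with $|h|$ and $\alpha=0$ shows that $|h|f^{-\sigma}$ is integrable on $\Sph$. The bound in Lemma \ref{le-lagrange} is uniform in $\u$, so we may insert (\ref{lagrange}) in (\ref{polar1}) and integrate term by term. With (\ref{polar2}) this gives (\ref{series}).
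\end{proof}

\begin{remark}
For $m=0$ the condition on $y$ is void and (\ref{series}) is (\ref{weighted}). The theorem also holds for the dilations $(r^{w_1}x_1,\ldots,r^{w_n}x_n)$, $w_i>0$, with $\sum_iw_i$ in place of $n$. In the proof one replaces $d\u$ by $(\sum_iw_iu_i^2)\,d\u$.
\end{remark}

\subsection{The volume function of a polynomial}

For $g\in\E_{n,d}$ and $\eps\in\C$, let
\begin{equation}\label{defZ}
g^\eps:=\sum_{i=0}^d\eps^ig_{d-i},\qquad Z_g(\eps):=\int_{\R^n}\exp(-g^\eps)\,d\x=\sum_{j\geq0}a_j\eps^j.
\end{equation}
The function $Z_g$ is entire because $g_d$ is positive definite. Its coefficients are finite sums of moments of $\exp(-g_d)$:
\[a_j=\sum_{\alpha_1+2\alpha_2+\cdots+d\alpha_d=j}\frac{(-1)^{|\alpha|}}{\alpha!}\int_{\R^n}g_{d-1}^{\alpha_1}\cdots g_0^{\alpha_d}\exp(-g_d)\,d\x.\]
In particular $a_0>0$. Since $g^\eps(\x)=\eps^dg(\x/\eps)$ for $\eps>0$,
\begin{equation}\label{laplace}
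\int_{\R^n}\exp(-\lambda g)\,d\x=\lambda^{-n/d}Z_g(\lambda^{1/d}),\qquad\lambda>0.
\end{equation}
Hence $Z_g$ does not change when $g$ is translated. Theorem \ref{th-series} with $f=g_d$ and $h=1$ reads
\begin{equation}\label{volseries}
V_g(y)=\sum_{j\geq0}\frac{a_j}{\Gamma(1+(n-j)/d)}\,y^{(n-j)/d}\qquad\text{for all large }y.
\end{equation}

\begin{lemma}\label{le-equiv}
For $g\in\E_{n,d}$ the following are equivalent: (\ref{power}) holds; there is $C$ with $V_g(y)=Cy^{n/d}$ for all $y\geq0$; $Z_g$ is constant. In this case $g\geq0$.
\end{lemma}

\begin{proof}
If $V_g(y)=Cy^{n/d}$ for $y\geq0$, then $V_g(0)=0$, so $g\geq0$. Therefore
\[\int_{\R^n}\exp(-\lambda g)\,d\x=\lambda\int_0^\infty e^{-\lambda y}V_g(y)\,dy=C\,\Gamma(1+n/d)\,\lambda^{-n/d}.\]
Thus $Z_g$ is constant, and $\lambda=1$ gives (\ref{power}). Conversely, if $Z_g$ is constant, then by (\ref{laplace}) the images of Lebesgue measure under $g$ and $g_d$ have the same Laplace transform. So $V_g=V_{g_d}$, which is a multiple of $y^{n/d}$.
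\end{proof}

\section{Polynomials that satisfy the volume identity}

\subsection{The converse}

\begin{thm}\label{th-main}
Let $g\in\E_{n,d}$ with $g_d$ nonsingular. Let $\mu:=(d-1)^n$ and $M:=\mu(\mu+1)/2$, and let $(a_j)$ be as in (\ref{defZ}). The following are equivalent.

{\rm (i)} $g(\x)=g_d(\x-\b)$ for some $\b\in\R^n$.

{\rm (ii)} The identity (\ref{power}) holds.

{\rm (iii)} $a_d=a_{2d}=\cdots=a_{Md}=0$.

{\rm (iv)} Only finitely many of $a_d,a_{2d},a_{3d},\ldots$ are nonzero.

\noindent If $d$ does not divide $n$, they are also equivalent to:

{\rm (v)} $V_g(y)=Cy^{n/d}+o(y^{n/d-M})$ as $y\to\infty$, for some constant $C$.
\end{thm}

The proof is in \S\ref{pf-main}. We do not claim that $M$ is optimal. The restriction in (v) cannot simply be removed, as the next example shows.

\begin{example}
Let $n=d=4$ and $g=x_1^4+\cdots+x_4^4+x_1x_2+c$. By the symmetry $x_1\mapsto-x_1$,
\[Z_g(\eps)=e^{-c\eps^4}\int_{\R^4}\cosh(\eps^2x_1x_2)\exp(-g_4)\,d\x,\]
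so $a_j=0$ unless $4$ divides $j$. By (\ref{volseries}), $V_g(y)=a_0y+a_4$ for large $y$. If $c=\frac12(\Gamma(3/4)/\Gamma(1/4))^2$, then $a_4=0$ and $V_g(y)=a_0y$ for all large $y$. Yet $g$ is not a translate of $g_4$.
\end{example}

\subsection{Singular leading forms}

\begin{thm}\label{th-singular}
Let $g\in\E_{n,d}$ satisfy (\ref{power}). Then $g$ is a translate of $g_d$ in each of the following cases.

{\rm (a)} The nonempty sublevel sets of $g$ are star-shaped about a common point (for instance, $g$ is convex).

{\rm (b)} The identity (\ref{weighted}) also holds for $h=\|\x\|^2$. In this case $g=g_d$.

{\rm (c)} $n\leq2$.
\end{thm}

The proof is in \S\ref{pf-singular}. By (b), the two weights $1$ and $\|\x\|^2$ characterize forms in all of $\E_{n,d}$. The weight $1$ alone does not, even up to translation.

\begin{thm}\label{th-exotic}
Let $k\geq3$ be odd, let $n\geq2k$, and let $d$ be a multiple of $2k$. There is $g\in\E_{n,d}$ that satisfies (\ref{power}) and has a disconnected zero set. In particular, no homeomorphism of $\R^n$ transforms $g$ into a homogeneous or quasi-homogeneous function (with positive weights).
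\end{thm}

\begin{proof}
First let $n=d=2k$. Write $\x=(x_1,\x')$ and $w:=x_1+i\|\x'\|$, and set
\[g(\x):=|w^k-1|^2=\|\x\|^{2k}-2\operatorname{Re}(w^k)+1.\]
Only even powers of $\|\x'\|$ occur in $\operatorname{Re}(w^k)$, so $g\in\E_{2k,2k}$. Let $dA$ be the area measure on $\C$ and let $B_y:=\{w\in\C:|w^k-1|^2\leq y\}$. This set is invariant under conjugation. Polar coordinates in $\x'\in\R^{2k-1}$ therefore give
\[V_g(y)=C_1\int_{B_y}(\operatorname{Im}w)^{2k-2}\,dA(w),\]
with $C_1$ depending only on $k$. The set $B_y$ is also invariant under $w\mapsto\zeta w$, where $\zeta=e^{2\pi i/k}$. The integrand is a linear combination of the monomials $w^{k-1+l}\bar w^{k-1-l}$ with $|l|<k$, and this rotation multiplies such a monomial by $\zeta^{2l}$. As $k$ is odd, $\zeta^{2l}\neq1$ for $0<|l|<k$, so only $l=0$ contributes. The map $w\mapsto w^k$ is $k$-to-one with Jacobian $k^2|w|^{2k-2}$. Hence
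\[V_g(y)=C_2\int_{B_y}|w|^{2k-2}\,dA(w)=\frac{C_2}{k}\operatorname{area}\{W:|W-1|^2\leq y\}=\frac{\pi C_2}{k}\,y.\]
By Lemma \ref{le-equiv}, $g$ satisfies (\ref{power}). Its zero set $\{w^k=1\}$ is the disjoint union of a point and $(k-1)/2$ spheres.

In general, let $d=2km$ and $n=2k+r$, and take $g(\x)^m+z_1^d+\cdots+z_r^d$. We have $V_{g^m}(y)=V_g(y^{1/m})=Cy^{2k/d}$, so $Z_{g^m}$ is constant. Adding the terms $z_i^d$ multiplies it by a constant and leaves the zero set unchanged. Finally, the zero set of a continuous quasi-homogeneous function of positive degree is connected, since the dilations join each of its points to the origin.
\end{proof}

For $n=d=6$ this is the polynomial (\ref{sextic}). Its leading form $\|\x\|^6$ is singular over $\C$, as Theorem \ref{th-main} requires.

\subsection{Stability}

For $g\in\E_{n,d}$ define
\[N(g):=\max_{1\leq i\leq d}\ \max_\Sph|g_{d-i}|^{1/i},\qquad\delta(g):=\inf_{\b\in\R^n}N(g(\cdot+\b)),\]
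\[\Delta(g):=\sup_{y\in\R}\left|\left(\frac{V_g(y)}{V_{g_d}(1)}\right)^{1/n}-y_+^{1/d}\right|.\]
Thus $\delta(g)$ measures how far $g$ is from the translates of $g_d$, and $\Delta(g)$ measures the failure of the power law.

\begin{corollary}\label{co-stable}
Let $f$ be a positive definite form of degree $d$. Assume that $f$ is nonsingular or that $n\leq2$. There is $C=C(f)$ such that
\[C^{-1}\delta(g)\leq\Delta(g)\leq C\,\delta(g)\qquad\text{for all }g\in\E_{n,d}\text{ with }g_d=f.\]
\end{corollary}

\begin{proof}
Both $\delta$ and $\Delta$ are invariant under translation. Replacing $g$ by $g^\eps$, $\eps>0$, multiplies $N$, $\delta$ and $\Delta$ by $\eps$.

For the upper bound it therefore suffices to bound $\Delta(g)$ when $N(g)\leq1$. With $\rho:=f^{1/d}$ we then have $|g-\rho^d|\leq C_0(1+\rho)^{d-1}$. So for a large $C$ we have $g\leq(\rho+C)^d$ everywhere, and $g\geq(\rho-C)^d$ wherever $\rho\geq C$. Hence
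\[\{\rho\leq y_+^{1/d}-C\}\subset\{g\leq y\}\subset\{\rho\leq y_+^{1/d}+C\},\]
which gives $\Delta(g)\leq C$.

If the lower bound fails, then after scaling and translating we find polynomials $g^{(\nu)}$ with $\delta(g^{(\nu)})=1$, $N(g^{(\nu)})\leq2$ and $\Delta(g^{(\nu)})\to0$. A subsequence converges coefficientwise to some $g$. For fixed $y$ the sublevel sets are uniformly bounded and $\{g=y\}$ is a null set, so $V_{g^{(\nu)}}(y)\to V_g(y)$. Thus $\Delta(g)=0$. By Lemma \ref{le-equiv} and Theorem \ref{th-main} or \ref{th-singular}(c), $g=f(\cdot-\b)$ for some $\b$. Then $\delta(g^{(\nu)})\leq N(g^{(\nu)}(\cdot+\b))\to0$, a contradiction.
\end{proof}

\section{Proofs}

\subsection{Results quoted}

We use the following known facts.

\medskip\noindent{\bf (F1)} \emph{Jacobian ideals} (see \cite[Chapter 6]{voisin}). The partial derivatives of a nonsingular form $f$ of degree $d$ in $n$ variables are a regular sequence. The quotient by the ideal they generate has dimension $(d-1)^n$. Every homogeneous relation $\sum_i\xi_i\partial_if=0$ is of the form $\xi_i=\sum_j\eta_{ij}\partial_jf$ with homogeneous $\eta_{ij}=-\eta_{ji}$.

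\medskip\noindent{\bf (F2)} \emph{Griffiths' theorem} (\cite{griffiths}, \cite[Chapter 6]{voisin}). Let $X=\{G=0\}\subset\mathbb{P}^n$ be a smooth complex hypersurface of degree $d$. Let $F^\bullet$ be the Hodge filtration of $H^{n-1}_{\rm prim}(X,\C)$, and let $\Omega=\sum_i(-1)^ix_i\,dx_0\wedge\cdots\widehat{dx_i}\cdots\wedge dx_n$. For $1\leq q\leq n$, the classes
\[\Res\,(P\,\Omega/G^q),\qquad P\text{ a form of degree }qd-n-1,\]
span $F^{n-q}$. Such a class lies in $F^{n-q+1}$ if and only if $P\in(\partial_0G,\ldots,\partial_nG)$. The integral of $\Res\beta$ on a cycle is $(2\pi i)^{-1}$ times the integral of $\beta$ on a tube around that cycle. In a family, the Gauss--Manin derivative of a residue is the residue of the derivative.

\medskip\noindent{\bf (F3)} \emph{Deligne's theorem} \cite[1.12--1.13]{deligne}. A polarizable complex variation of Hodge structure on a smooth connected quasi-projective variety is a direct sum of complex subvariations whose underlying local systems are irreducible.

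\medskip\noindent{\bf (F4)} \emph{Adapted coordinates} (Varchenko \cite{varchenko}; Phong, Stein and Sturm \cite{pss}). Let $\phi\not\equiv0$ be real analytic near $0\in\R^2$, with $\phi(0)=0$. In local coordinates $(u,v)$ write $\phi=\sum c_{ij}u^iv^j$. Let $\mathcal N$ be the convex hull of the union of the quadrants $(i,j)+\R_+^2$ with $c_{ij}\neq0$, and let $\tau$ be the least number with $(\tau,\tau)\in\mathcal N$. The real analytic coordinates can be chosen so that $|\phi|^{-s}$ is integrable near $0$ for all $0<s<1/\tau$.

\subsection{Proof of Theorem \ref{th-main}}\label{pf-main}

The implication (i)$\Rightarrow$(ii) is Lasserre's theorem. By Lemma \ref{le-equiv}, (ii) implies (iii), and it obviously implies (v). If $d$ does not divide $n$, then $1/\Gamma(1+n/d-m)\neq0$ for every integer $m$, so (v) implies (iii) by (\ref{volseries}). The two lemmas below give (iii)$\Rightarrow$(iv) and (iv)$\Rightarrow$(i).

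\begin{lemma}
Let $g\in\E_{n,d}$ with $g_d$ nonsingular. If $a_{md}=0$ for $1\leq m\leq M$, then $a_{md}=0$ for all $m\geq1$.
\end{lemma}

\begin{proof}
\emph{Step 1: a differential system.} Let $m_1=1,m_2,\ldots,m_\mu$ be monomials that form a basis of $\R[\x]/(\partial_1g_d,\ldots,\partial_ng_d)$, and let $e_a:=\deg m_a$. Write $\langle P\rangle:=\int P\exp(-g^\eps)\,d\x$. Say that a polynomial in $\eps$ has \emph{type} $e$ if it is a linear combination of the powers $\eps^l$ with $0\leq l\leq e$ and $l\equiv e\pmod d$.

We claim that for every form $P$ of degree $e$,
\begin{equation}\label{reduce}
\langle P\rangle=\sum_aR_a(\eps)\langle m_a\rangle,\qquad R_a\text{ of type }e-e_a.
\end{equation}
Indeed, $P=\sum_{e_a=e}c_am_a+\sum_iQ_i\partial_ig_d$ with forms $Q_i$ of degree $e-d+1$. Integration by parts gives
\[\langle Q_i\partial_ig_d\rangle=\langle\partial_iQ_i\rangle-\sum_{l=1}^{d-1}\eps^l\langle Q_i\partial_ig_{d-l}\rangle.\]
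The forms on the right have degrees $e-d$ and $e-l$, so (\ref{reduce}) follows by induction on $e$.

Apply (\ref{reduce}) to $\frac{d}{d\eps}\langle m_a\rangle=-\sum_{l=1}^dl\eps^{l-1}\langle m_ag_{d-l}\rangle$. It shows that the column vector $Y:=(\langle m_a\rangle)_a$ solves a system
\[Y'=B(\eps)Y,\qquad B_{ab}\text{ of type }e_a-e_b+d-1.\]
If $\zeta^d=1$, then $B_{ab}(\zeta\eps)=\zeta^{e_a-e_b-1}B_{ab}(\eps)$, so $(\zeta^{-e_a}Y_a(\zeta\eps))_a$ is also a solution. Averaging over $\zeta$ gives an entire solution $\tilde Y$ whose first component is $\Phi(\eps):=\sum_ma_{md}\eps^{md}$.

\emph{Step 2: a zero estimate.} For a row vector $L$ put $\mathcal DL:=L'+LB$, and let $L_i:=\mathcal D^i(1,0,\ldots,0)$. Then $\Phi^{(i)}=L_i\tilde Y$. By induction, the $b$-th entry of $L_i$ has degree at most $i(d-1)-e_b$.

Let $\mathcal O$ be the discrete valuation ring of rational functions that are regular at $\eps=0$. Let $N_i\subset\mathcal O^\mu$ be the $\mathcal O$-module generated by $L_1,\ldots,L_i$. Let $r\leq\mu$ be the largest integer such that $L_1,\ldots,L_r$ are linearly independent over $\C(\eps)$. If $r=0$, then $\Phi'=0$ and we are done. Otherwise their span $W$ over $\C(\eps)$ is stable under $\mathcal D$, so every $N_i$ lies in $\bar N:=W\cap\mathcal O^\mu$.

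By the theory of elementary divisors, the length of $\bar N/N_r$ is the least order of vanishing at $0$ of an $r\times r$ minor of the matrix with rows $L_1,\ldots,L_r$. These minors have degree at most $(d-1)r(r+1)/2$. Hence $N_{i+1}=N_i$ for some
\[i\leq r+(d-1)r(r+1)/2\leq dM.\]
This $N_i$ is stable under $\mathcal D$, so it contains $L_j$ for all $j\geq1$. By assumption, $L_j(0)\tilde Y(0)=\Phi^{(j)}(0)=0$ for $1\leq j\leq dM$. So $L(0)\tilde Y(0)=0$ for all $L\in N_i$. Therefore all derivatives of $\Phi$ vanish at $0$, and $\Phi$ is constant.
\end{proof}

\begin{lemma}
Let $g\in\E_{n,d}$ with $g_d$ nonsingular. If only finitely many $a_{md}$ are nonzero, then $g$ is a translate of $g_d$.
\end{lemma}

\begin{proof}
It suffices to prove that
\begin{equation}\label{goal}
g(\x)=g_d(\x-\b)+c\qquad\text{for some }\b\in\R^n,\ c\in\R.
\end{equation}
Indeed, then $Z_g(\eps)=a_0\exp(-c\eps^d)$, and the hypothesis forces $c=0$. For $d=2$, (\ref{goal}) follows by completing the square. Let $d\geq4$.

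\emph{Step 1: adding variables.} Replace $g$ by $g(\x)+z_1^d+\cdots+z_r^d$. The leading form stays positive definite and nonsingular, and $Z_g$ is multiplied by a positive constant. If the new polynomial has the form (\ref{goal}), then so has $g$, as we see by setting $\z=0$. We may therefore assume that
\[n+1=kd\qquad\text{for some integer }k\geq1.\]
Note that $n\geq3$ and $k+1\leq n$.

\emph{Step 2: an irreducible space of periods.} Let $G(x_0,\x):=x_0^dg(\x/x_0)$, $G_t:=G-tx_0^d$ and $X_t:=\{G_t=0\}\subset\mathbb{P}^n$. Since $g_d$ is nonsingular, $g$ has finitely many complex critical points, and $X_t$ is smooth along $x_0=0$. Let $U\subset\C$ be the complement of the finite set of critical values of $g$. The spaces $H^{n-1}_{\rm prim}(X_t,\C)$ form a polarizable variation of Hodge structure on $U$. By (F2) with $q=k$, the space $F^{n-k}$ is a line, spanned by the nonzero class
\[\omega(t):=\Res\,(\Omega/G_t^k).\]
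Decompose the variation as in (F3). The Hodge filtration is the direct sum of the filtrations of the summands. As $F^{n-k}$ has rank one, $\omega$ is a section of a single irreducible summand $\mathcal L$.

Fix a real $t_0$ so large that $\{|t|\geq t_0/2\}\subset U$ and that (\ref{volseries}) holds for $y\geq t_0/2$. Let $D$ be a small disc around $t_0$. Using the flat trivialization on $D$, view $\omega$ as a holomorphic map from $D$ to $H:=H^{n-1}_{\rm prim}(X_{t_0},\C)$. Let
\[\mathcal P:=\{\phi\circ\omega\,:\,\phi\in H^*\}.\]
The group $\pi_1(U,t_0)$ acts on $\mathcal P$ by analytic continuation. The map $\phi\mapsto\phi\circ\omega$ makes $\mathcal P$ a nonzero equivariant quotient of the dual of $\mathcal L_{t_0}$. Hence $\mathcal P$ is an irreducible representation.

\emph{Step 3: the volume is a period.} For real $t\in D$, the compact manifolds $\gamma_t:=\{\x\in\R^n:g(\x)=t\}$ form a continuous family of cycles in $X_t$. Let $T\subset\C^n$ be a tube around $\gamma_{t_0}$. It also serves as a tube around $\gamma_t$ for $t$ near $t_0$. By the coarea formula and Leray's residue formula, with suitable orientations,
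\[V_g'(t)=\int_{\gamma_t}\frac{d\x}{dg}=\frac1{2\pi i}\int_T\frac{d\x}{g-t}.\]
In the chart $x_0=1$ we have $\Omega/G_t^k=d\x/(g-t)^k$. Differentiating $k-1$ more times gives $V_g^{(k)}(t)=(k-1)!\int_{\gamma_t}\omega(t)$. So $V_g^{(k)}$ extends to an element of $\mathcal P$.

By (\ref{volseries}) and the relation $n+1=kd$,
\[V_g^{(k)}(t)=\sum_{j\geq0}\frac{a_j}{\Gamma(1-(j+1)/d)}\,t^{-(j+1)/d}.\]
This power series in $t^{-1/d}$ converges for $|t|>t_0/2$. Continuation $l$ times around the circle $|t|=t_0$ multiplies the $j$-th term by $\zeta^{-l(j+1)}$, where $\zeta=e^{2\pi i/d}$. Sum these continuations for $0\leq l<d$ with weights $\zeta^l/d$. We find that
\[\Pi(t):=t^{-1/d}\sum_{m\geq0}\frac{a_{md}}{\Gamma(1-m-1/d)}\,t^{-m}\]
belongs to $\mathcal P$. It is nonzero because $a_0>0$.

By hypothesis the last sum is finite. Every loop in $U$ can be deformed to avoid $0$, and continuation along it then multiplies $\Pi$ by a root of unity. By irreducibility, $\mathcal P=\C\,\Pi$. Hence $\omega(t)=\Pi(t)v$ for a constant vector $v\in H$. As $\omega$ does not vanish, $\omega'(t)\in\C\,\omega(t)=F^{n-k}$ for $t\in D$. But $\omega'(t)=k\Res\,(x_0^d\,\Omega/G_t^{k+1})$. So (F2) with $q=k+1$ yields
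\begin{equation}\label{jac}
x_0^d=\sum_{i=0}^n\ell_i\,\partial_iG_t,\qquad t\in D,
\end{equation}
for some linear forms $\ell_i$ that depend on $t$.

\emph{Step 4: the Jacobian algebra.} Let $J:=(\partial_1g,\ldots,\partial_ng)\subset\C[\x]$. The algebra $A:=\C[\x]/J$ is finite dimensional. Let $A_1\subset A$ be the image of the polynomials of degree at most one.

Every $P\in J$ can be written as
\begin{equation}\label{hbasis}
P=\sum_i\xi_i\,\partial_ig\qquad\text{with}\quad\deg\xi_i\leq\deg P-d+1.
\end{equation}
To see this, take a representation with $e:=\max_i\deg\xi_i$ minimal. If $e+d-1>\deg P$, the degree $e$ parts of the $\xi_i$ form a relation between the $\partial_ig_d$. With $\eta_{ij}$ as in (F1), replacing $\xi_i$ by $\xi_i-\sum_j\eta_{ij}\partial_jg$ lowers $e$, a contradiction. In particular, $J$ contains no nonzero polynomial of degree less than $d-1$.

Set $x_0=1$ in (\ref{jac}). By Euler's identity, $\partial_0G_t$ becomes $d\,(g-t)-\sum_ix_i\partial_ig$. So $1=d\,\ell_0(1,\x)\,(g-t)$ in $A$, that is, $(g-t)^{-1}\in A_1$ for all $t\in D$. This is a rational function of $t$ with values in $A$, so the coefficients of its expansion at $t=\infty$ lie in $A_1$. Thus $g\equiv\ell$ and $g^2\equiv\tilde\ell$ modulo $J$, with $\ell,\tilde\ell$ of degree at most one. Then $\ell^2-\tilde\ell\in J$ has degree at most $2<d-1$, so it is zero. Therefore $\ell$ is a constant $c$.

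By (\ref{hbasis}), $g-c=\sum_i\xi_i\partial_ig$ with $\deg\xi_i\leq1$. Let $\xi_i^{(1)}$ be the linear part of $\xi_i$. Comparing terms of degree $d$ gives $\sum_i(\xi_i^{(1)}-x_i/d)\,\partial_ig_d=0$. Since $d-1>1$, (F1) forces $\xi_i^{(1)}=x_i/d$. So
\[d\,(g-c)=\sum_i(x_i-b_i)\,\partial_ig\]
for some $\b\in\C^n$. Taking real parts, we may assume that $\b$ and $c$ are real. This is Euler's identity for $g(\cdot+\b)-c$, which is therefore a form of degree $d$. This proves (\ref{goal}).
\end{proof}

\subsection{Proof of Theorem \ref{th-singular}}\label{pf-singular}

By Lemma \ref{le-equiv}, $g\geq0$ and $Z_g\equiv a_0>0$.

\begin{proof}[Proof of (a) and (b)]
In case (a), translate the common point to the origin. We show that in both cases
\begin{equation}\label{tight}
\lim_{R\to\infty}\ \sup_{\eps>0}\int_{\|\x\|>R}\exp(-g^\eps)\,d\x=0.
\end{equation}
In case (a), $r\mapsto g(r\u)$ is nonnegative and nondecreasing on $[0,\infty)$. Chebyshev's lower bound for a monic polynomial on $[0,r]$ gives $g(r\u)\geq2\,(r/4)^dg_d(\u)$. So $g^\eps\geq2\cdot4^{-d}g_d$ for all $\eps>0$, and (\ref{tight}) follows. In case (b), the Laplace transform of (\ref{weighted}) gives $\int\|\x\|^2\exp(-\lambda g)\,d\x=C\lambda^{-(n+2)/d}$. Equivalently, $\int\|\x\|^2\exp(-g^\eps)\,d\x=C$ for all $\eps>0$, and (\ref{tight}) follows from Markov's inequality.

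Suppose that $g\neq g_d$. For almost every $\x$, $\eps\mapsto g^\eps(\x)$ is then a nonconstant polynomial that is nonnegative for $\eps>0$. So it tends to $+\infty$ as $\eps\to\infty$. Dominated convergence on balls and (\ref{tight}) give $Z_g(\eps)\to0$, a contradiction.
\end{proof}

\begin{proof}[Proof of (c)]
If $n=1$, then $g_d$ is nonsingular and Theorem \ref{th-main} applies. Let $n=2$. Since $V_g(y)=Cy^{2/d}$ with $C>0$, the integral of $g^{-2/d}$ on the compact set $\{g\leq1\}$ diverges. So there is a zero $\b$ of $g$ near which $g^{-2/d}$ is not integrable. Take coordinates $(u,v)$ centered at $\b$ as in (F4). Then $\tau\geq d/2$.

Consider a supporting line of $\mathcal N$ at $(\tau,\tau)$. After exchanging $u$ and $v$ if necessary, we obtain $\beta\in[0,1]$ such that
\begin{equation}\label{support}
\beta i+j\geq(1+\beta)\,d/2\qquad\text{whenever }c_{ij}\neq0.
\end{equation}
If $\beta=1$, then $g$ vanishes to order at least $d$ at $\b$, so $g=g_d(\cdot-\b)$. We exclude the other cases.

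Let $0<\beta<1$. Whenever $c_{ij}\neq0$, (\ref{support}) gives
\[i+2j\geq\min(1/\beta,2)\,(\beta i+j)\geq\min(1+1/\beta,\,2+2\beta)\,d/2>d.\]
On the straight line tangent to the curve $\{v=0\}$ at $\b$, the function $u$ vanishes to order $1$ and $v$ to order at least $2$. So the restriction of $g$ to this line vanishes to order greater than $d$. This is impossible, since the restriction is a polynomial of degree exactly $d$.

Let $\beta=0$. Then $g$ vanishes to order at least $d/2$ at every point of the arc $\{v=0\}$. Factor $g$ into powers of nonproportional irreducible real polynomials. Their leading forms have no nontrivial real zero, so each has degree at least $2$. By B\'ezout's theorem, only finitely many points are singular zeros of a factor or common zeros of two factors. Hence some factor $q$ with infinitely many real zeros has multiplicity at least $d/2$. Comparing degrees, $q$ is quadratic and $g$ is a multiple of $q^{d/2}$. Thus $g=|Q(\x-\b')-\kappa|^{d/2}$ for a positive definite quadratic form $Q$, a point $\b'$ and some $\kappa>0$. But then $V_g(y)$ is a positive multiple of $y^{2/d}+\min(y^{2/d},\kappa)$, which contradicts (\ref{power}).
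\end{proof}

\begin{thebibliography}{99}
\bibitem{bui} H.Q. Bui and E. Randles, A generalized polar-coordinate integration formula with applications to the study of convolution powers of complex-valued functions on $\mathbb{Z}^d$, \emph{J. Fourier Anal. Appl.} 28 (2022).
\bibitem{deligne} P. Deligne, Un th\'eor\`eme de finitude pour la monodromie, in \emph{Discrete Groups in Geometry and Analysis}, Progr. Math. 67, Birkh\"auser, 1987, 1--19.
\bibitem{griffiths} P.A. Griffiths, On the periods of certain rational integrals I, II, \emph{Ann. of Math.} 90 (1969), 460--541.
\bibitem{henrion} D. Henrion and J.B. Lasserre, Volume of quasi-homogeneous sublevel sets: two linear algebra deterministic algorithms with convergence rates, arXiv:2607.29269.
\bibitem{ievlev} P. Ievlev, Laplace asymptotics near stratified minimum sets, arXiv:2608.02626.
\bibitem{kirwin} W.D. Kirwin, Higher asymptotics of Laplace's approximation, arXiv:0810.1700.
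\bibitem{lairez} P. Lairez, M. Mezzarobba and M. Safey El Din, Computing the volume of compact semi-algebraic sets, \emph{Proc. ISSAC 2019}, 259--266.
\bibitem{lasserre} J.B. Lasserre, Level sets and non Gaussian integrals of positively homogeneous functions, arXiv:1110.6632.
\bibitem{duality} J.B. Lasserre, A Laplace duality for integration, arXiv:2502.20842.
\bibitem{le} T.M. L\^e and K.-H. Nguyen-Dang, Computing intrinsic volumes of sublevel sets and applications, arXiv:2510.24001.
\bibitem{morozov} A. Morozov and Sh. Shakirov, Introduction to integral discriminants, \emph{J. High Energy Phys.} 12 (2009), 002.
\bibitem{pss} D.H. Phong, E.M. Stein and J.A. Sturm, On the growth and stability of real-analytic functions, \emph{Amer. J. Math.} 121 (1999), 519--554.
\bibitem{shan} J. Shan, Algebraically integrable smooth convex bodies, arXiv:2610.19660.
\bibitem{shidlovskii} A.B. Shidlovskii, \emph{Transcendental Numbers}, de Gruyter, 1989.
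\bibitem{varchenko} A.N. Varchenko, Newton polyhedra and estimation of oscillating integrals, \emph{Funct. Anal. Appl.} 10 (1976), 175--196.
\bibitem{vassiliev} V.A. Vassiliev, \emph{Applied Picard--Lefschetz Theory}, Amer. Math. Soc., 2002.
\bibitem{voisin} C. Voisin, \emph{Hodge Theory and Complex Algebraic Geometry II}, Cambridge Univ. Press, 2003.
\bibitem{ww} E.T. Whittaker and G.N. Watson, \emph{A Course of Modern Analysis}, 4th ed., Cambridge Univ. Press, 1927.
\end{thebibliography}
\end{document}
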